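\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\rm T}}
\newcommand{\Real}{\operatorname{Re}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Multiplier Regularity Replaces Conditioning in\\ Linearly Constrained Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the minimization of an $L$-smooth, lower bounded, nonconvex function subject to $Ax=b$, using unbiased stochastic gradients of bounded variance and products with $A$ and $A^\T$. The known bounds of order $\epsilon^{-2}$ on the number of products blow up as the smallest nonzero singular value of $A$ tends to zero. We replace this singular value by a concave modulus of continuity $\omega$ of the least-squares multiplier, together with a bound on that multiplier at the initial point. Our method is an augmented Lagrangian method whose dual variable is a sum of logarithmically many momentum averages. If the multiplier is Lipschitz, it finds an $\epsilon$-KKT point with $O(\epsilon^{-4})$ samples and $O(\epsilon^{-2}\log(1/\epsilon))$ products, however ill-conditioned $A$ is. For general $\omega$, at a feasibility tolerance that certifies stationarity of the nearest feasible point, the role of the condition number is taken by $\|A\|\omega(\epsilon/L)/\epsilon$. When this quantity exceeds an absolute constant, a lower bound for zero-respecting and for deterministic algorithms matches our dependence on it up to one logarithm. Under a source condition of any order $\nu\ge1$, we show for the same algorithm classes that an $\epsilon$-KKT point costs $\Theta(\epsilon^{-2-1/(1+\nu)})$ products.
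\end{abstract}

\section{Introduction}
Nonconvex objectives, sampled gradients and linear constraints occur together in constrained learning, optimal control and networked optimization. The constraint matrix in such problems is often badly conditioned, for example when it discretizes an operator or is built from correlated features. A guarantee that depends on its smallest singular value then says little. It is natural to ask which property of the problem this singular value stands for.

We study the problem
\begin{equation}\label{prob}
\min_{x\in\R^d} f(x)\quad\text{s.t. } Ax=b,
\end{equation}
whose feasible set is assumed nonempty. We count two costs separately: \emph{samples}, which are evaluations of a stochastic gradient $g(x;\xi)$ with an independent $\xi$, and \emph{products} of $A$ or $A^\T$ with a vector.

\begin{assumption}\label{a:var}
For all $x$, $\E_\xi[g(x;\xi)]=\nabla f(x)$ and $\E_\xi\|g(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.
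\end{assumption}

Let $s_A$ be the smallest nonzero singular value of $A$. The central object of this paper is the least-squares multiplier \cite{fletcher},
\[
\mu(x):=-(A^\T)^{+}\nabla f(x).
\]
If $f$ is $L$-smooth, then $\mu$ is $(L/s_A)$-Lipschitz. It can be far more regular than this estimate suggests (see Section \ref{s:ex}).

\subsection{Related Works}
Our starting point is the momentum-based augmented Lagrangian method of Qiu, Maithripala and Lin \cite{qml}. Following Hong \cite{hong}, their analysis bounds the dual increments by the primal increments at the price of a factor $1/s_A$.\footnote{We use no result of \cite{qml}. The parameter conditions of its Lemma 7 cannot be met when $\ker A\ne\{0\}$. With $X=\beta s_A^2/\eta$ and $Y=\|I-(\beta/\eta)A^\T A\|$, they imply $X>12Y^2$, whereas $Y\ge\max\{1,X-1\}$.} This factor, or a Hoffman-type constant, also appears in the deterministic bound of \cite{zl} and the stochastic bounds of \cite{aw,hza}. If only $\kappa=\|A\|/s_A$, $L$ and the initial gap $\Delta$ are known, then order $\kappa L\Delta/\epsilon^2$ products are sufficient up to logarithms, and necessary for span methods \cite{sh,llx}.

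Bounds that avoid $s_A$ have worse exponents. The accelerated quadratic penalty method needs $O(\epsilon^{-3})$ products \cite{kmm}. Under Slater-type assumptions that keep the multipliers bounded, this improves to $\tilde O(\epsilon^{-5/2})$ \cite{lmx}. The exponent $5/2$ was recently shown to be unavoidable for the related problem of game stationarity in nonconvex-concave minimax optimization \cite{pzl,zxs}. We know of no earlier bound for \eqref{prob} that has a smaller exponent and is free of conditioning constants.

Several of our ingredients are known. A multiplier with one forgetting factor is used in \cite{hh}, and polynomial filtering of the constraints in \cite{sh}. Holding a phase margin over many octaves by means of geometrically spaced lags is a classical idea in control \cite{bode,oust}. The view of an algorithm as a feedback loop follows \cite{lrp}. Source conditions and filters of high order come from regularization theory \cite{ehn}. Our hard instance builds on the chains of \cite{cdhs} and the path constraints of \cite{sh}.

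\subsection{Contributions}
Throughout, $f$ is smooth and lower bounded and Assumption \ref{a:var} holds. The lower bounds on products apply to zero-respecting and to deterministic algorithms, in high dimension.
\begin{itemize}
\item We propose an augmented Lagrangian method whose guarantee involves a modulus of continuity $\omega$ of $\mu$ and a bound on $\|\mu(x^0)\|$, but not $s_A$ (Theorem \ref{t:up}). For a Lipschitz multiplier it reaches an $\epsilon$-KKT point with $O(\epsilon^{-4})$ samples and $O(\epsilon^{-2}\log(1/\epsilon))$ products.
\item For every concave $\omega$, we show that $\|A\|\omega(\epsilon/L)/\epsilon$ replaces $\kappa$ in the optimal number of products, up to one logarithm (Corollary \ref{c:tight}). This holds when that quantity exceeds an absolute constant and the initial multiplier is not too large. The feasibility tolerance is one that certifies stationarity of the nearest feasible point.
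\item With the usual feasibility tolerance $\epsilon$, a source condition of order $\nu\ge1$ gives the exact order $\epsilon^{-2-1/(1+\nu)}$. For a $\theta$-H\"older multiplier, we place the exponent between $2+\frac{1-\theta}{2-\theta}$ and $2+\min\{\frac12,1-\theta\}$ (Corollary \ref{c:eps}). Thus every $\theta>1/2$ beats the exponent $5/2$, and only $\theta=1$ permits the exponent $2$. We do not close this gap for $0<\theta<1$.
\end{itemize}

\subsection{Notation}
Norms are Euclidean or spectral, and $A^+$ is the pseudoinverse. We write $P$ for the orthogonal projector onto $\ker A$ and $\Pi$ for the projection onto $\{x:Ax=b\}$, so that
\begin{equation}\label{split}
\nabla f(x)=P\nabla f(x)-A^\T\mu(x).
\end{equation}
The algorithm never computes $P$, $\Pi$ or $\mu(\cdot)$. For $B\succeq0$, let $\langle u,v\rangle_B=\langle u,Bv\rangle$ and $\|v\|_B^2=\langle v,v\rangle_B$. We fix a positive number $a\ge\|A\|$ and put $\ell=\epsilon/L$ and $\epsilon_1=\epsilon/16$.

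\section{Algorithm Development}
\begin{assumption}\label{a:sm}
The gradient of $f$ is $L$-Lipschitz, and $f\ge\underline f$ on $\R^d$. The initial point satisfies
\[
f(\Pi x^0)-\underline f+L\|x^0-\Pi x^0\|^2\le\Delta .
\]
\end{assumption}

\begin{assumption}\label{a:mod}
For a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$,
\[
\|\mu(x)-\mu(y)\|\le\omega(\|x-y\|)\quad\forall x,y\in\R^d .
\]
Moreover, $\|\mu(x^0)\|\le D_0$.
\end{assumption}

Assumption \ref{a:mod} excludes no problem, since $\omega(t)=Lt/s_A$ is always admissible. A constant $\omega$ describes bounded multipliers. By concavity, for $s\ge0$ and $t>0$,
\begin{equation}\label{conc}
\omega(t)\min\{1,s/t\}\le\omega(s)\le\omega(t)(1+s/t).
\end{equation}

\subsection{Filtered Augmented Lagrangian Step}
For an integer $N\ge2$, let $F$ be the Fej\'er polynomial of degree $N-1$, defined by
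\[
F(a^2\sin^2\phi)=\frac{\sin^2(N\phi)}{N^2\sin^2\phi}.
\]
For an integer $k\ge1$, put $Q=F^k$ and $S(s)=(1-Q(s))/s$. Since $F(0)=1$, $S$ is a polynomial. Let $\eta=2L$. Given $x^r$, a dual variable $\lambda^r$ and a gradient estimate $g^r$, compute
\begin{equation}\label{primal}
y^r=x^r-\frac{g^r+A^\T\lambda^r}{\eta},\qquad
v^{r+1}=\eta S(AA^\T)(Ay^r-b),\qquad
x^{r+1}=y^r-\frac{A^\T v^{r+1}}{\eta}.
\end{equation}
This takes at most $2kN$ products. Lemma \ref{l:filter} shows that it is a proximal augmented Lagrangian step with a matrix penalty of size at least
\[
\beta:=\frac{\eta N^2}{\pi^2a^2},
\]
and that $v^{r+1}$ plays the role of $\beta(Ax^{r+1}-b)$.

\subsection{Dual Update with Fading Memory}
The classical dual update is $\lambda^{r+1}=\lambda^r+\tau v^{r+1}$. Along a small singular value of $A$, it produces an almost undamped oscillation. Since the frequency of this oscillation is unknown, we damp every octave. Let $\gamma=\tau/J$ and $\alpha_j=2^{-j}\tau$, and set
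\begin{equation}\label{dual}
\lambda_j^{r+1}=(1-\alpha_j)\lambda_j^r+\gamma v^{r+1}\quad(1\le j\le J),\qquad
\lambda^{r}=\sum_{j=1}^J\lambda_j^{r}.
\end{equation}
The method is stated as Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{Fading-memory Augmented Lagrangian Method}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0$, integers $K,k\ge1$ and $N\ge2$, and $\tau\in[0,1/16]$. Set $J=\lceil\log_2(2K)\rceil$ and $\lambda_j^0=0$.
\FOR{$r=0,\dots,K-1$}
\STATE Let $g^r$ be the mean of $\max\{1,\lceil\sigma^2/\epsilon_1^2\rceil\}$ samples at $x^r$.
\STATE Obtain $(x^{r+1},v^{r+1})$ from \eqref{primal} and $\lambda^{r+1}$ from \eqref{dual}.
\ENDFOR
\STATE \textbf{Output:} $(\tilde x,\tilde\mu)=(x^{R+1},\lambda^R+v^{R+1})$, with $R$ uniform on $\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

\subsection{First-order Condition}
A random pair $(\tilde x,\tilde\mu)$ is \emph{$(\epsilon,\delta)$-stationary} if
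\[
\E\|\nabla f(\tilde x)+A^\T\tilde\mu\|\le\epsilon,\qquad \E\|A\tilde x-b\|\le\delta .
\]
The usual $\epsilon$-KKT condition is the case $\delta=\epsilon$. When $s_A$ is tiny, such a point may be far from the feasible set. The modulus $\omega$ tells us which tolerance is enough to draw a conclusion about an exactly feasible point. Define
\[
\delta_*:=\epsilon\ell/\omega(\ell).
\]

\begin{lemma}\label{l:cert}
Under Assumptions \ref{a:sm} and \ref{a:mod}, every $(\epsilon,\delta_*)$-stationary pair satisfies $\E\|P\nabla f(\Pi\tilde x)\|\le3\epsilon$.
\end{lemma}
\begin{proof}
Let $\bar x=\Pi x$ and $u=x-\bar x$, and let $e\in\ker A$ be a unit vector. By \eqref{split},
\[
f(x+\ell e)-f(\bar x+\ell e)-f(x)+f(\bar x)
=-\int_0^1\langle\mu(\bar x+su+\ell e)-\mu(\bar x+su),Au\rangle\,ds .
\]
The right-hand side is at most $\omega(\ell)\|Ax-b\|$ in absolute value. The left-hand side is within $L\ell^2$ of $\ell\langle\nabla f(x)-\nabla f(\bar x),e\rangle$. Hence
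\[
\|P\nabla f(\bar x)\|\le\|P\nabla f(x)\|+\epsilon+\omega(\ell)\|Ax-b\|/\ell .
\]
Now use $\|P\nabla f(\tilde x)\|\le\|\nabla f(\tilde x)+A^\T\tilde\mu\|$ and take expectations.
\end{proof}

\section{Convergence Analysis}
For the analysis we continue the recursion for $2K$ iterations. Write
\[
e^r=g^r-\nabla f(x^r),\qquad d_r=\|x^{r+1}-x^r\|,\qquad u^r=x^r-\Pi x^r,\qquad \mu^r=\mu(x^r).
\]
Given the past, $e^r$ has mean zero and second moment at most $\epsilon_1^2$. All iterates therefore have finite second moments. All dual vectors lie in the range of $A$, and matrices acting on them are restricted to that space.

\subsection{Auxiliary Lemmas}
\begin{lemma}\label{l:filter}
For $0<s\le a$,
\begin{equation}\label{decay}
0\le Q(s^2)\le\Big(1+\frac{N^2s^2}{\pi^2a^2}\Big)^{-k}.
\end{equation}
The matrix $B=\eta^{-1}Q(AA^\T)S(AA^\T)^{-1}$ satisfies $0\preceq B\preceq I/\beta$, and
\begin{equation}\label{opt}
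\eta(x^{r+1}-x^r)+g^r+A^\T(\lambda^r+v^{r+1})=0,\qquad Ax^{r+1}-b=Bv^{r+1}.
\end{equation}
\end{lemma}
\begin{proof}
Write $s=a\sin\phi$. If $\sin(N\phi)=0$, then $F(s^2)=0$. Otherwise we use the classical identity
\[
\frac{N^2}{\sin^2(N\phi)}=\sum_{i=0}^{N-1}\frac1{\sin^2(\phi+i\pi/N)} .
\]
Two of these $N$ angles lie within $\pi/N$ of a multiple of $\pi$, so some term with $i\ne0$ is at least $N^2/\pi^2$. Thus $1/F(s^2)\ge1+N^2\sin^2\phi/\pi^2$, which proves \eqref{decay}. It follows that $S(s^2)>0$ and
\[
\frac{Q(s^2)}{S(s^2)}=\frac{s^2Q(s^2)}{1-Q(s^2)}\le\frac{\pi^2a^2}{N^2}.
\]
Finally, \eqref{primal} gives the first equation in \eqref{opt} and $Ax^{r+1}-b=Q(AA^\T)(Ay^r-b)=Bv^{r+1}$.
\end{proof}

The next two lemmas concern the dual update alone.

\begin{lemma}\label{l:pass}
For any input sequence $v^1,v^2,\dots$ in \eqref{dual} and any $n$,
\[
\sum_{r<n}\langle\lambda^r,v^{r+1}\rangle_B\ge-\tau\sum_{r<n}\|v^{r+1}\|_B^2,\qquad
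\sum_{r<n}\langle\lambda^{r+1}-\lambda^r,v^{r+1}\rangle_B\le2\tau\sum_{r<n}\|v^{r+1}\|_B^2 .
\]
\end{lemma}
\begin{proof}
The case $\tau=0$ is trivial. For $\tau>0$, squaring \eqref{dual} gives
\[
\|\lambda_j^{r+1}\|_B^2-\|\lambda_j^r\|_B^2\le2(1-\alpha_j)\gamma\langle\lambda_j^r,v^{r+1}\rangle_B+\gamma^2\|v^{r+1}\|_B^2 .
\]
Since $\lambda_j^0=0$ and $\alpha_j\le1/2$, summation yields $\sum_{r<n}\langle\lambda_j^r,v^{r+1}\rangle_B\ge-\gamma\sum_{r<n}\|v^{r+1}\|_B^2$. Summing over $j$ proves the first claim. The second follows from the same inequality and $\lambda_j^{r+1}-\lambda_j^r=\gamma v^{r+1}-\alpha_j\lambda_j^r$.
\end{proof}

\begin{lemma}\label{l:phase}
Let $\tau>0$ and $Z(z)=1+\gamma\sum_{j=1}^J\frac{z}{1-(1-\alpha_j)z}$. Then $\Real Z(z)>0$ for $|z|<1$, and
\[
\Real Z(z)\ge\frac{|1-z|+\tau}{9J|1-z|}\qquad\text{for }|z|=1-\frac1{2K}.
\]
\end{lemma}
\begin{proof}
Put $\varsigma=|1-z|$. For $|z|<1$ and $\rho=1-\alpha\in[1/2,1)$,
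\[
\Real\frac z{1-\rho z}=\frac1{2\rho}\Big(\frac{1-\rho^2|z|^2}{|1-\rho z|^2}-1\Big)\ge\frac{\alpha}{2(\varsigma+\alpha)^2}-1 .
\]
Therefore
\[
\Real Z(z)\ge\frac12+\frac\gamma2\sum_{j=1}^J\frac{\alpha_j}{(\varsigma+\alpha_j)^2}.
\]
This proves positivity, and it proves the second claim when $\varsigma>\tau$. If $1/(2K)\le\varsigma\le\tau$, then $\alpha_J\le\varsigma\le2\alpha_1$, so some $\alpha_j$ lies in $[\varsigma/2,\varsigma]$. Its term in the sum is at least $2/(9\varsigma)$. Hence $\Real Z(z)\ge\frac12+\frac{\tau}{9J\varsigma}$, which suffices.
\end{proof}

We now bound the constraint residual without inverting $A$. Projecting \eqref{opt} onto the range of $A^\T$ and using \eqref{split} gives
\begin{equation}\label{normal}
\eta(u^{r+1}-u^r)+A^\T(\lambda^r+v^{r+1})=A^\T\mu^r-(I-P)e^r,\qquad Au^{r+1}=Bv^{r+1}.
\end{equation}
Together with \eqref{dual}, this is a linear recursion with inputs $\mu^r$ and $e^r$. It is uniquely solvable because $\eta B+AA^\T\succ0$. By superposition,
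\[
(u,v,\lambda)=(\hat u,\hat v,\hat\lambda)+(\check u,\check v,\check\lambda).
\]
The first triple starts from zero and is driven only by $\{\mu^r\}$. The second starts from $\check u^0=u^0$ and $\check\lambda_j^0=0$, and is driven only by $\{e^r\}$.

\begin{lemma}\label{l:noise}
Under Assumptions \ref{a:var} and \ref{a:sm}, $\sum_{r<n}\E\|\check v^{r+1}\|_B^2\le2\Delta+n\epsilon_1^2/(2L)$.
\end{lemma}
\begin{proof}
The inner product of the recursion with $\check u^{r+1}$ is
\[
\frac\eta2\big(\|\check u^{r+1}\|^2-\|\check u^r\|^2+\|\check u^{r+1}-\check u^r\|^2\big)+\langle\check\lambda^r+\check v^{r+1},\check v^{r+1}\rangle_B=-\langle e^r,\check u^{r+1}\rangle .
\]
We have $\E\langle e^r,\check u^r\rangle=0$ and $-\langle e^r,\check u^{r+1}-\check u^r\rangle\le\frac1{2\eta}\|e^r\|^2+\frac\eta2\|\check u^{r+1}-\check u^r\|^2$. Summing and applying Lemma \ref{l:pass}, we obtain
\[
(1-\tau)\sum_{r<n}\E\|\check v^{r+1}\|_B^2\le\frac\eta2\|u^0\|^2+\frac{n\epsilon_1^2}{2\eta}.
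\]
The claim follows from $\eta=2L$, $\tau\le1/2$ and $L\|u^0\|^2\le\Delta$.
\end{proof}

The following estimate takes the place of the usual bound on the dual increments.

\begin{lemma}\label{l:key}
Suppose Assumption \ref{a:mod} holds and $\tau>0$. For every $t>0$ and $n\le2K$, on every sample path,
\[
\sum_{r<n}\|\hat v^{r+1}\|^2\le4000J^2\Big(\frac{D_0^2}\tau+n\,\omega(t)^2+\frac{\omega(t)^2}{t^2\tau^2}\sum_{r<n}d_r^2\Big).
\]
\end{lemma}
\begin{proof}
Subtract from $\mu^r$ a moving average of its past:
\[
h^r=\mu^r-\tau\sum_{i=1}^r(1-\tau)^{i-1}\mu^{r-i}.
\]
The vectors $\hat v^1,\dots,\hat v^n$ depend only on $\mu^0,\dots,\mu^{n-1}$. We may therefore redefine the later inputs so that $h^r=0$ for all $r\ge n$.

In the singular bases of $A$ the recursion decouples. Consider one coordinate, with singular value $s>0$ and with eigenvalue $B_s\ge0$ of $B$. Let $\mathsf U,\mathsf V,\mathsf M,\mathsf H$ be the power series whose coefficients of $z^r$ are this coordinate of $\hat u^{r+1},\hat v^{r+1},\mu^r,h^r$. From \eqref{dual} and \eqref{normal},
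\[
\eta(1-z)\mathsf U+sZ\mathsf V=s\mathsf M,\qquad s\mathsf U=B_s\mathsf V,\qquad \mathsf H=\frac{1-z}{1-(1-\tau)z}\,\mathsf M .
\]
Thus
\[
\mathsf V=\frac{1}{Z+\eta B_s(1-z)/s^2}\cdot\frac{1-(1-\tau)z}{1-z}\,\mathsf H .
\]
For $|z|<1$, the first denominator has real part at least $\Real Z>0$, whatever the value of $s$. Since $\mathsf H$ is a polynomial, $\mathsf V$ is analytic in the unit disk.

Let $\varrho=1-1/(2K)$. As $|1-(1-\tau)z|\le|1-z|+\tau$, Lemma \ref{l:phase} gives $|\mathsf V|\le9J|\mathsf H|$ on $|z|=\varrho$. Apply Parseval's identity on this circle, use $\varrho^{4K}\ge1/16$, and sum over the coordinates. The result is
\begin{equation}\label{pars}
\sum_{r<n}\|\hat v^{r+1}\|^2\le1296J^2\sum_{r<n}\|h^r\|^2 .
\end{equation}

With the convention $\mu^i=\mu^0$ for $i<0$, we can write
\[
h^r=(1-\tau)^r\mu^0+\tau\sum_{i\ge1}(1-\tau)^{i-1}(\mu^r-\mu^{r-i}).
\]
For $r<n$, Assumption \ref{a:mod}, \eqref{conc} and the triangle inequality then give
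\[
\|h^r\|\le(1-\tau)^rD_0+\omega(t)+\frac{\omega(t)}t\sum_{i<r}(1-\tau)^{r-1-i}d_i .
\]
The convolution kernel has sum at most $1/\tau$. Square, sum over $r$ using Young's convolution inequality, and substitute in \eqref{pars}. The claim follows because $3\cdot1296\le4000$.
\end{proof}

Define $X_n=\sum_{r<n}\E d_r^2$ and $Y_n=\sum_{r<n}\E\|v^{r+1}\|_B^2$. For $n\ge1$, the value of the augmented Lagrangian after the $n$th primal step is
\[
\mathcal L_n=f(x^n)+\langle\lambda^{n-1},v^n\rangle_B+\tfrac12\|v^n\|_B^2 .
\]

\begin{lemma}\label{l:desc}
Under Assumptions \ref{a:var} and \ref{a:sm},
\[
\E\mathcal L_n-\underline f\le\frac32\Delta+\frac{n\epsilon_1^2}{4L}-\frac L2X_n+2\tau Y_n,
\qquad\text{and}\qquad
\sum_{n=1}^{2K}(\mathcal L_n-\underline f)\ge0 .
\]
\end{lemma}
\begin{proof}
Let $y$ and $v$ satisfy $Ay-b=Bv$. Applying smoothness twice at $x^r$ gives
\[
f(x^{r+1})\le f(y)+\langle\nabla f(x^r),x^{r+1}-y\rangle+\frac L2d_r^2+\frac L2\|y-x^r\|^2 .
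\]
Substitute $\nabla f(x^r)=-e^r-\eta(x^{r+1}-x^r)-A^\T(\lambda^r+v^{r+1})$, and use
\begin{align*}
-\eta\langle x^{r+1}-x^r,x^{r+1}-y\rangle&=\tfrac\eta2\big(\|y-x^r\|^2-d_r^2-\|x^{r+1}-y\|^2\big),\\
-\langle e^r,x^{r+1}-y\rangle&\le\tfrac1{2\eta}\|e^r\|^2+\tfrac\eta2\|x^{r+1}-y\|^2,\\
\langle v^{r+1},v^{r+1}-v\rangle_B&\ge\tfrac12\|v^{r+1}\|_B^2-\tfrac12\|v\|_B^2 .
\end{align*}
This yields
\[
\mathcal L_{r+1}\le f(y)+\langle\lambda^r,v\rangle_B+\frac12\|v\|_B^2+\frac{3L}2\|y-x^r\|^2-\frac L2d_r^2+\frac{\|e^r\|^2}{4L}.
\]
For $r=0$ take $(y,v)=(\Pi x^0,0)$. For $r\ge1$ take $(y,v)=(x^r,v^r)$, so that the first three terms equal $\mathcal L_r+\langle\lambda^r-\lambda^{r-1},v^r\rangle_B$. Telescoping and the second inequality of Lemma \ref{l:pass} prove the first claim. The second claim follows from the first inequality of that lemma, since $\tau\le1/2$.
\end{proof}

\subsection{Iteration Complexity}
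The main theorem uses $\omega$ at a single length $t$, which may be chosen freely.

\begin{theorem}\label{t:up}
Suppose Assumptions \ref{a:var}--\ref{a:mod} hold, $\epsilon^2\le L\Delta$ and $\delta>0$. Fix $t\ge\ell$ and put $\Delta_t=\Delta+\epsilon tD_0^2/\omega(t)^2$. Run Algorithm \ref{alg} with $k=1$, $\tau=\epsilon_1/(Lt)$, $K=\lceil2L\Delta_t/\epsilon_1^2\rceil$ and the least $N\ge2$ for which
\begin{equation}\label{beta}
\beta\ge\max\Big\{\frac{2^{20}J^2\omega(t)^2}{\epsilon t},\ \frac{\epsilon t}{\delta^2}\Big\}.
\end{equation}
Then the output is $(\epsilon,\delta)$-stationary. With absolute constants, the numbers of samples and of products are respectively
\[
O\Big(\frac{L\Delta_t}{\epsilon^2}+\frac{L\Delta_t\sigma^2}{\epsilon^4}\Big)
\qquad\text{and}\qquad
O\bigg(\Big(1+\frac{Ja\,\omega(t)}{\sqrt{L\epsilon t}}+\frac a\delta\sqrt{\frac{\epsilon t}L}\Big)\frac{L\Delta_t}{\epsilon^2}\bigg).
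\]
\end{theorem}
\begin{proof}
Since $\|v\|_B^2\le2\|\check v\|_B^2+2\|\hat v\|^2/\beta$, Lemmas \ref{l:noise} and \ref{l:key} give, for $n\le2K$,
\[
Y_n\le4\Delta+\frac{n\epsilon_1^2}L+\frac{8000J^2}\beta\Big(\frac{D_0^2}\tau+n\,\omega(t)^2+\frac{\omega(t)^2}{t^2\tau^2}X_n\Big).
\]
By \eqref{beta}, $16000J^2/\beta\le\epsilon_1t/(4\omega(t)^2)$. Using $t\tau=\epsilon_1/L$ and $\tau\le1/16$, we obtain
\begin{equation}\label{Y}
2\tau Y_n\le\frac{\Delta_t}2+\frac{3n\epsilon_1^2}{8L}+\frac L4X_n .
\end{equation}
Lemma \ref{l:desc} now yields
\[
\E\mathcal L_n-\underline f\le2\Delta_t+\frac{5n\epsilon_1^2}{8L}-\frac L4X_n .
\]
As in \cite{hong}, we use a lower bound on the sum of the Lagrangian values and none on a single value. Average the last inequality over $n=1,\dots,2K$. The average of the left-hand side is nonnegative, and $X_n\ge X_K$ for $n\ge K$. Hence $\frac L8X_K\le2\Delta_t+K\epsilon_1^2/L$, and the choice of $K$ gives
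\begin{equation}\label{X}
X_K\le16K\epsilon_1^2/L^2 .
\end{equation}

By \eqref{opt} and smoothness,
\begin{equation}\label{res}
\|\nabla f(x^{r+1})+A^\T(\lambda^r+v^{r+1})\|\le3Ld_r+\|e^r\| .
\end{equation}
By \eqref{X} and Jensen's inequality, the expected stationarity residual of the output is at most $13\epsilon_1\le\epsilon$.

Finally, \eqref{Y} and \eqref{X} give $2\tau Y_K\le5K\epsilon_1^2/L$, so $Y_K\le K\epsilon t$. Since $\|Bv\|^2\le\|v\|_B^2/\beta$, we have $\E\|A\tilde x-b\|^2\le\epsilon t/\beta\le\delta^2$. The counts follow from the batch size and the definition of $\beta$.
\end{proof}

The sample bound has the optimal order. Indeed, by \cite{acdfsw}, when $A=0$ and $\epsilon^2$ is at most a small multiple of $L\Delta$, every algorithm needs $\Omega(L\Delta/\epsilon^2+L\Delta\sigma^2/\epsilon^4)$ samples in the worst case to reach $\E\|\nabla f\|\le\epsilon$.

We next consider regularity of the multiplier with respect to the spectrum of $A$. In this case no dual memory is needed.

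\begin{assumption}[Source condition of order $\nu\ge1$]\label{a:src}
For every $x$, there is a vector $w(x)$ with $\|w(x)\|\le G$ and $(I-P)\nabla f(x)=(A^\T A)^{\nu/2}w(x)$.
\end{assumption}

\begin{theorem}\label{t:src}
Suppose Assumptions \ref{a:var}, \ref{a:sm} and \ref{a:src} hold and $\delta>0$. Run Algorithm \ref{alg} with $\tau=0$, $k=\lceil(1+\nu)/2\rceil$, $K=\lceil2L\Delta/\epsilon_1^2\rceil$ and
\[
N=\Big\lceil\max\Big\{2,\ \pi a\Big(\frac G{L\delta}\Big)^{1/(1+\nu)},\ \frac{a\epsilon}{L\delta}\Big\}\Big\rceil .
\]
Then the output is $(\epsilon,\delta)$-stationary, and at most $2kNK$ products are used.
\end{theorem}
\begin{proof}
Here $\lambda^r=0$, so $\mathcal L_K\ge\underline f$. Lemma \ref{l:desc} gives $X_K\le2K\epsilon_1^2/L^2$, and \eqref{res} bounds the stationarity residual as before.

Write $Ax^r-b=A\hat u^r+A\check u^r$. By Lemma \ref{l:noise},
\[
\frac1K\sum_{r<K}\E\|A\check u^{r+1}\|^2\le\frac{3\epsilon_1^2}{2L\beta}\le\Big(\frac{\pi a\epsilon_1}{LN}\Big)^2\le\frac{\delta^2}4 .
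\]
Solving \eqref{normal} for the other part gives
\[
\hat u^{r+1}=Q(A^\T A)\big(\hat u^r-\eta^{-1}(A^\T A)^{\nu/2}w(x^r)\big).
\]
For a singular value $s$, put $y=Ns/(\pi a)$. In the corresponding coordinate, $A\hat u$ is the convolution of $\{w(x^r)\}$ with a kernel whose absolute sum is, by \eqref{decay},
\[
\frac{s^{1+\nu}Q(s^2)}{\eta(1-Q(s^2))}\le\frac{s^{1+\nu}}{\eta\max\{y^2,y^{2k}\}}\le\frac1\eta\Big(\frac{\pi a}N\Big)^{1+\nu}\le\frac\delta{2G}.
\]
The second inequality uses $2\le1+\nu\le2k$. Young's inequality gives $\frac1K\sum_{r<K}\|A\hat u^{r+1}\|^2\le\delta^2/4$. Adding the two parts proves $\E\|A\tilde x-b\|\le\delta$.
\end{proof}

With exact gradients, both residuals can be computed at every iterate. Returning the iterate that minimizes their sum, weighted by $1/\epsilon$ and $1/\delta$, makes either method deterministic at the cost of a factor two in the tolerances.

\section{Lower Bounds}
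In this section $b=0$, $x^0=0$ and gradients are exact. An algorithm, possibly randomized, is \emph{zero-respecting} if every vector it submits to $\nabla f$, $A$ or $A^\T$, and its output $\tilde x$, is supported on \emph{discovered} coordinates. A primal or dual coordinate is discovered once it is nonzero in some answer. This class contains Algorithm \ref{alg} and all span methods. Gradient calls are free.

The instance must keep the normal part of the gradient small everywhere. It must also prevent an algorithm from using its feasibility tolerance to create a stationary point.

\subsection{Auxiliary Lemma}
Fix three $C^\infty$ functions on $\R$ that are bounded together with their first two derivatives:
\begin{itemize}
\item $\chi$ takes values in $[0,1]$, equals $0$ on $[-\frac12,\frac12]$, and equals $1$ outside $(-1,1)$;
\item $W$ is nondecreasing, vanishes on $[-\frac14,\frac14]$, and has $W'(s)\ge1$ for $\frac12\le|s|\le1$;
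\item $\Psi$ takes values in $[0,1]$, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$.
\end{itemize}
For $p,q\in\R^m$ and $y\in\R$, let $\bar\chi(q)=\frac1m\sum_i\chi(q_i)$. With the convention $\chi(q_0)=1$, define
\begin{align*}
\Gamma(p,q,y)&=\sum_{i=1}^m\Big[-p_i+q_i\chi(q_i)+(1-\chi(q_{i-1}))\sin p_i-\Lambda_1W(q_i)\Big]-m\,y(1-\chi(y))\,\chi(\bar\chi(q)),\\
\zeta(p,q)&=\sum_{i=1}^m\Big[p_i^2+q_i^2-\frac{4\max\{p_iq_i,0\}^2}{p_i^2+q_i^2}\Big],
\end{align*}
where $0/0=0$. Each summand of $\zeta$ is homogeneous of degree two and has a Lipschitz gradient. Treating the two signs of $p_iq_i$ separately gives
\begin{equation}\label{zeta}
\tfrac12\|p-q\|^2\le\zeta(p,q)\le2\|p-q\|^2 .
\end{equation}

Take $T$ blocks of variables $(p^j,q^j,z_j)\in\R^m\times\R^m\times\R$, and write $y_j=z_j/\sqrt m$. Put
\[
V=\sum_{j=1}^T\chi(y_j)(1-\chi(y_j)),\qquad \jmath=\min\{j:\chi(y_j)<\tfrac12\},
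\]
and define
\begin{equation}\label{H}
H(p,q,z)=-\Lambda_2m\sum_{j=1}^TW(y_j)+\Psi(16V)\,\Psi\Big(\frac{\zeta(p^\jmath,q^\jmath)}{4m}\Big)\,\Gamma(p^\jmath,q^\jmath,y_\jmath).
\end{equation}
The second term is zero if $\jmath$ does not exist.

\begin{lemma}\label{l:hard}
There are absolute constants $\Lambda_1,\Lambda_2$ and $C_0\ge1$ such that the following hold for all $m,T\ge1$.
\begin{enumerate}
\item[(a)] $H$ is $C_0$-smooth, $H(0)-\inf H\le C_0mT$, and $\|\nabla_{(p,q)}H\|\le C_0\sqrt m$.
\item[(b)] If $z_T=0$ and $\|p-q\|^2\le m$, then $\partial H/\partial z_j\le-1$ for some $j$, or $\partial H/\partial p_i^j+\partial H/\partial q_i^j\le-1$ for some $i,j$.
\item[(c)] $\partial H/\partial q_i^j=0$ if $q_i^j=0$. For $i\ge2$, $\partial H/\partial p_i^j=0$ if $p_i^j=q_i^j=q_{i-1}^j=0$. For $j\ge2$, $\nabla_{(p^j,q^j)}H=0$ if $z_{j-1}=0$. Finally, $\partial H/\partial z_j=0$ if $z_j=0$ and at most $m/2$ entries of $q^j$ are nonzero.
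\end{enumerate}
\end{lemma}
\begin{proof}
(a) Call a function of $(p,q,z)$ \emph{regular} if its value is $O(1)$, its gradient is $O(m^{-1/2})$, and its gradient has local Lipschitz constant $O(m^{-1})$. The constants may depend on $\Lambda_1$. Sums and products of a fixed number of regular functions are regular.

A nonnegative function with an $O(1)$-Lipschitz gradient has squared gradient norm at most a constant times its value. Applying this to $V$ as a function of $y$, and to $\zeta$, shows that both cutoffs in \eqref{H} are regular.

By \eqref{zeta}, $\|p^\jmath-q^\jmath\|^2\le16m$ on the support of the second cutoff. There the sum in $\Gamma$ is $O(m)$, because $|-p_i+q_i\chi(q_i)|\le|p_i-q_i|+1$. Its partial derivatives are bounded, and its Hessian has a bounded number of bounded entries in each row. The functions $y_j(1-\chi(y_j))$ and $\chi(\bar\chi(q^j))$ are regular. Hence $\Gamma/m$ is regular on that support.

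The index $\jmath$ can change only where some $\chi(y_j)=1/2$. At such a point $V\ge1/4$, so $\Psi(16V)$ vanishes in a neighborhood. The second term of \eqref{H} is therefore $m$ times a regular function on the whole space. The first term is $O(\Lambda_2)$-smooth, has size $O(\Lambda_2mT)$, and does not involve $(p,q)$. This proves (a) once $\Lambda_1$ and $\Lambda_2$ are fixed. We fix $\Lambda_1$ first and then $\Lambda_2$, both as required below.

(b) Suppose $1/2<|y_j|<1$ for some $j$. Then $\partial H/\partial z_j\le(-\Lambda_2+O(1))\sqrt m\le-1$ for large $\Lambda_2$.

Otherwise $V=0$, the index $\jmath$ exists because $z_T=0$, and $|y_\jmath|\le1/2$. Both cutoffs equal one in a neighborhood of the point. If $|q_i^\jmath|\ge1$ for all $i$, then $\chi(\bar\chi(q^\jmath))=1$ and $\partial H/\partial z_\jmath\le-\sqrt m$.

If not, let $i$ be the first index with $|q_i^\jmath|<1$. Then $\chi(q_{i-1}^\jmath)=1$, so $\partial H/\partial p_i^\jmath=-1$. The derivative $\partial H/\partial q_i^\jmath$ equals $-\Lambda_1W'(q_i^\jmath)$ plus terms that are bounded by an absolute constant and vanish for $|q_i^\jmath|\le1/2$. It is nonpositive for large $\Lambda_1$.

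(c) The functions $\chi$ and $W$ vanish near zero, and $\partial\zeta/\partial q_i=0$ at $q_i=0$. This gives the first statement. In the second, $\partial\zeta/\partial p_i=0$ and $\partial\Gamma/\partial p_i=-1+\cos0=0$. In the third, $\jmath\le j-1$ near the point. In the last, $\bar\chi(q^j)\le1/2$, so $\chi(\bar\chi(q^j))=0$.
\end{proof}

\subsection{Oracle Complexity}
\begin{theorem}\label{t:low}
There are absolute constants $c>0$ and $C\ge1$ with the following property. Let $n\ge1$ be an integer, and let $\rho\ge\ell$ satisfy $L\rho^2\le c\Delta$. Then there is an instance satisfying Assumption \ref{a:sm} and
\begin{equation}\label{inst}
\frac a{3n}\le s_A\le\|A\|\le a,\qquad \sup_x\|(I-P)\nabla f(x)\|\le CL\rho,\qquad \|\nabla f(0)\|\le7\epsilon,
\end{equation}
on which every zero-respecting algorithm that uses fewer than $cnL\Delta/\epsilon^2$ products fails in two senses. Its output has $\|P\nabla f(\Pi\tilde x)\|\ge4\epsilon$, and it is not $(\epsilon,\delta)$-stationary for any $\delta\le a\rho/(3n)$.

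Every deterministic algorithm with the same budget of products and a finite budget of gradient calls fails in the same way on some instance with these properties.
\end{theorem}
\begin{proof}
Let $m=\lceil\rho^2/\ell^2\rceil$. The vector $x$ consists of $z\in\R^T$ and, for each pair $(i,j)$, a \emph{line} of $3n$ coordinates. Let $p_i^j$ and $q_i^j$ be the sums of the first and of the last $n$ coordinates of that line, divided by $\sqrt n$. The linear map $E:x\mapsto(p,q,z)$ has orthonormal rows.

For each two consecutive coordinates of a line, $A$ has a row equal to $a/2$ times their difference. Its nonzero singular values are $a\sin(i\pi/(6n))$ for $1\le i<3n$, which gives the first part of \eqref{inst}. Put
\[
\ell_0=7C_0\ell,\qquad f(x)=\frac{L\ell_0^2}{C_0}H(Ex/\ell_0),\qquad T=\Big\lfloor\frac{\Delta}{L\ell_0^2m}\Big\rfloor .
\]
For small $c$ we have $T\ge1$, and then $mT\ge\Delta/(2L\ell_0^2)$. Note that $\nabla f(x)=7\epsilon E^\T\nabla H(Ex/\ell_0)$, that the $z$-directions lie in $\ker A$, and that $\|\nabla H(0)\|=1$. Lemma \ref{l:hard}(a) then gives Assumption \ref{a:sm} and the rest of \eqref{inst}.

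\emph{Points with $z_T=0$ fail.} Suppose $z_T=0$ and $\|Ax\|\le4a\rho/(3n)$. At the scaled point $Ex/\ell_0$,
\[
\|p-q\|\le\frac{\sqrt2\,\|x-\Pi x\|}{\ell_0}\le\frac{4\sqrt2\,\rho}{7\ell}\le\sqrt m .
\]
Thus Lemma \ref{l:hard}(b) applies. The constant unit vector on a line lies in $\ker A$, and it increases both $p_i^j$ and $q_i^j$ at rate $1/\sqrt3$. Hence $\|P\nabla f(x)\|\ge7\epsilon/\sqrt3\ge4\epsilon$.

Since $\Pi$ does not change $z$, any output with $z_T=0$ has $\|P\nabla f(\Pi\tilde x)\|\ge4\epsilon$. It also satisfies
\[
\|\nabla f(\tilde x)+A^\T\tilde\mu\|/\epsilon+\|A\tilde x\|/\delta\ge4 .
\]
For an $(\epsilon,\delta)$-stationary pair, the expectation of this sum is at most $2$.

\emph{Discovering $z_T$ is slow.} By Lemma \ref{l:hard}(c), a gradient can reveal only the first third of a line until some coordinate of its last third is known. Crossing the middle third takes at least $2n$ products, because advancing by one coordinate needs a product with $A$ and then one with $A^\T$.

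Again by (c), a line of a block is untouched until the preceding line has been crossed. The coordinate $z_j$ is undiscovered until more than $m/2$ lines of block $j$ have been crossed. Block $j+1$ is untouched until $z_j$ is discovered. Discovering $z_T$ therefore takes at least $nmT\ge cnL\Delta/\epsilon^2$ products.

\emph{Deterministic algorithms.} We use the resisting rotations of \cite{cdhs}. Replace $(f,A)$ by $(f(O_1^\T\,\cdot),O_2AO_1^\T)$, where $O_1$ and $O_2$ have orthonormal columns and sufficiently many rows. This preserves Assumption \ref{a:sm}, \eqref{inst} and all the residuals. Choose each column when its coordinate is first discovered, orthogonal to the earlier columns and to all queries made so far. Choose the remaining columns at the end, orthogonal to the output as well. Every answer depends only on columns already chosen, and the queries and output, multiplied by $O_1^\T$ or $O_2^\T$, are zero-respecting. The preceding argument applies to them.
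\end{proof}

To apply Theorem \ref{t:low} under Assumption \ref{a:mod}, take
\begin{equation}\label{n}
n=\Big\lfloor\frac{a\,\omega(\rho)}{21CL\rho}\Big\rfloor ,
\end{equation}
provided this is positive. By \eqref{inst} and \eqref{conc},
\[
\|\mu(x)-\mu(y)\|\le\frac{3nL}a\min\{\|x-y\|,2C\rho\}\le\omega(\|x-y\|),\qquad
\|\mu(0)\|\le\frac{21n\epsilon}a\le\omega(\ell).
\]
Moreover, $a\rho/(3n)\ge L\rho^2/\omega(\rho)$. So the instance satisfies Assumption \ref{a:mod} whenever $D_0\ge\omega(\ell)$, and the lower bound holds for every $\delta\le L\rho^2/\omega(\rho)$. Both corollaries below refer to the two algorithm classes of Theorem \ref{t:low}.

\begin{corollary}\label{c:tight}
Consider all instances that satisfy Assumptions \ref{a:var}--\ref{a:mod} and $\|A\|\le a$. Suppose that
\[
\epsilon^2\le\min\{c,1\}L\Delta,\qquad \kappa_\omega:=\frac{a\,\omega(\epsilon/L)}\epsilon\ge21C,\qquad 1\le\frac{D_0}{\omega(\ell)}\le\frac{\sqrt{L\Delta}}\epsilon .
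\]
Then the optimal worst-case number of products for finding an $(\epsilon,\delta_*)$-stationary pair is
\[
\Omega\Big(\kappa_\omega\frac{L\Delta}{\epsilon^2}\Big)\qquad\text{and}\qquad O\Big(\kappa_\omega\frac{L\Delta}{\epsilon^2}\log\frac{2L\Delta}{\epsilon^2}\Big).
\]
The same bounds hold for finding $\tilde x$ with $\E\|P\nabla f(\Pi\tilde x)\|\le3\epsilon$.
\end{corollary}
\begin{proof}
For the upper bounds, apply Theorem \ref{t:up} with $t=\ell$, for which $\Delta_t\le2\Delta$, and Lemma \ref{l:cert}. For the lower bounds, take $\rho=\ell$ in \eqref{n} and note that $L\ell^2/\omega(\ell)=\delta_*$.
\end{proof}

For $\omega(t)=Lt/s_A$ and $a=\|A\|$, we recover $\kappa_\omega=\kappa$. For $\omega(t)=Mt^\theta$, the order is $\epsilon^{-(3-\theta)}$ up to the logarithm.

\begin{corollary}\label{c:eps}
Let $\delta=\epsilon\to0$, with $L,a,\Delta,M,G,\theta,\nu$ and $D_0\ge M$ fixed and with no restriction on $s_A$. Suppose Assumptions \ref{a:var} and \ref{a:sm} hold.
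\begin{enumerate}
\item[(a)] Under Assumption \ref{a:mod} with $\omega(t)=Mt^\theta$ and $0\le\theta\le1$, it suffices to use $O(\epsilon^{-2-\min\{1/2,\,1-\theta\}}\log(1/\epsilon))$ products. For $\theta<1$, $\Omega(\epsilon^{-2-(1-\theta)/(2-\theta)})$ products are necessary.
\item[(b)] Under Assumption \ref{a:src}, the optimal number of products is $\Theta(\epsilon^{-2-1/(1+\nu)})$.
\end{enumerate}
The upper bounds are attained with $O(\epsilon^{-2}+\sigma^2\epsilon^{-4})$ samples.
\end{corollary}
\begin{proof}
(a) Apply Theorem \ref{t:up} with $t=\ell$ if $\theta\ge1/2$, and with $t=1$ otherwise. In both cases $\Delta_t=O(1)$. For the lower bound, take $\rho=(M\epsilon/L)^{1/(2-\theta)}$ in \eqref{n}. Then $L\rho^2/\omega(\rho)=\epsilon$, and $n$ has order $\rho^{\theta-1}$.

(b) The upper bound is Theorem \ref{t:src}. For the lower bound, let $n$ be the largest integer with $CL\epsilon(3n/a)^{1+\nu}\le G$, and put $\rho=3n\epsilon/a$. By \eqref{inst}, Assumption \ref{a:src} holds with $\|w(x)\|\le(3n/a)^\nu CL\rho\le G$.

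In both lower bounds $\rho\to0$ and $\rho/\ell\to\infty$, so Theorem \ref{t:low} applies for small $\epsilon$.
\end{proof}

\section{Examples}\label{s:ex}
\emph{Constrained regression.} Let $f(x)=\Phi(Ux)$, where $U$ is a data matrix and $\Phi$ is $L_\Phi$-smooth. The robust regression problem simulated in \cite{qml} has this form. Then $\mu(x)=-(UA^+)^\T\nabla\Phi(Ux)$, so $\mu$ is Lipschitz with constant $L_\Phi\|UA^+\|\|U\|$. The factor $\|UA^+\|$ measures how much the predictions change when a unit constraint violation is repaired. If $U=U_1A+U_2P$, it is at most $\|U_1\|$, however small $s_A$ is.

\emph{Source conditions.} Under Assumption \ref{a:src}, H\"older's inequality in the singular basis of $A$ gives
\[
\|\mu(x)-\mu(y)\|\le(2G)^{1/\nu}(L\|x-y\|)^{1-1/\nu}.
\]
Thus H\"older multipliers arise from the standard regularity assumption for ill-posed constraints. The case $\nu=1$ is that of bounded multipliers.

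\emph{The classical dual update.} Let $d=1$, $A=s>0$, $b=0$ and $f(x)=Ms\cos x$. The multiplier $\mu(x)=M\sin x$ is $M$-Lipschitz for every $s$. The classical proximal augmented Lagrangian iteration is
\[
\eta(x^+-x)+f'(x)+s(\lambda+\beta sx^+)=0,\qquad \lambda^+=\lambda+\tau\beta sx^+ .
\]
Its Jacobian at the solution has determinant $(\eta+Ms)/(\eta+\beta s^2)$, which exceeds one whenever $s<M/\beta$. So no choice of $(\eta,\beta,\tau)$ is locally stable for all $s$. This is not a complexity bound, but it explains why we changed the dual update.

\section{Conclusions}
For smooth, lower bounded objectives, the smallest singular value of the constraint matrix can be replaced by the regularity of the least-squares multiplier and its initial size. A dual update with fading memory reaches an $\epsilon$-KKT point with $O(\epsilon^{-2}\log(1/\epsilon))$ products when the multiplier is Lipschitz. Under the conditions of Corollary \ref{c:tight}, it is optimal up to one logarithm for every concave modulus. Source conditions give a full scale of exact exponents between $2$ and $5/2$. The parameters require the regularity constants to be known, and the numerical constants have not been optimized. It remains open whether the logarithm is necessary, and what the exact exponent is for $\theta$-H\"older multipliers with $0<\theta<1$ when $\delta=\epsilon$.

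\end{document}
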